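\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\tr}{\mathrm{tr}}

\title{Deterministic PAC-Bayesian generalization bounds\\ for deep ReLU networks via reversing SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained by stochastic gradient descent (SGD) behave much better on their training data than worst-case analysis predicts: their layers and inter-layer Jacobians have moderate norms. For deterministic ReLU networks, the known bounds in terms of these norms also require the pre-activations to stay away from zero, which does not happen in practice. We remove this requirement for the network that plain SGD returns. We use the Gaussian initialization as the PAC-Bayesian noise, and show that an SGD step, although discontinuous and many-to-one, can be undone given a list of activation states. The resulting bound holds for every data distribution, width, batch size, step size and number of epochs, at every depth $D\ge3$. It contains no product of spectral norms, no margin and no reciprocal of a pre-activation; small pre-activations are only counted. If their density at zero keeps the order that it has at initialization, then for small steps the sample complexity at width $H$ is $\tilde O(D^2H^{3/2})$ per unit of training time, up to layer and Jacobian norms. We also show that the same conditions, imposed on the final weights alone, give no bound below order $H^2$.
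\end{abstract}

\section{Introduction}

Overparameterized networks can fit random labels, and yet the networks that SGD finds on real data generalize \citep{zhang}. Explanations based on the norms of the weights pay for a product of spectral norms, which is exponential in the depth \citep{bft,nbs}. Explanations based on the resilience of the network to noise avoid this product, but they certify a stochastic or compressed copy of the network \citep{dr,nbms,arora}.

\citet{nk} found a way back to the original network. They showed that bounds on the layer norms and the Jacobian norms, verified on training data, carry over to test data. Their guarantee, however, grows with the reciprocal of the smallest pre-activation on the training data, and they named its removal as the main open direction. The difficulty is not caused by a few outliers. A network of depth $D$ and width $H$ with layers of unit norm has about $DH$ pre-activations of size $H^{-1/2}$ on each input. On a \emph{typical} input the smallest one is therefore of order $1/(DH^{3/2})$, and its inverse square already exceeds the number of parameters.

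In this paper we show that the dependence cannot be removed for arbitrary weights, and that it can be removed for the output of SGD. Since the initialization is random, the trained network is already a draw from a posterior. It needs no further noise, provided that training does not concentrate this posterior too much. Small steps on a smooth loss concentrate it only by contracting volume \citep{clerico}. On a ReLU network, steps of any size also \emph{fold} the parameter space: weights on opposite sides of a kink are sent to the same point.

Our main work is to bound this folding. The layer and Jacobian norms of \citet{nk} turn out to be the right tool. They let us run a step backwards once we are told the states of the units that were very close to zero. Each such unit adds a logarithm to the complexity, however small its pre-activation is.

\section{Background and related work}

\citet{wm19} obtained Jacobian-based bounds for smooth activations; their ReLU version also depends on inverse pre-activations. The all-layer margin of \citet{wm20} applies to ReLU networks, but it is defined by a non-convex minimization, and its lower bound in terms of Jacobians is for smooth activations. \citet{banerjee} derandomize PAC-Bayesian bounds for ReLU networks at the price of an extra, norm-dependent margin and a term that does not vanish with the sample size. \citet{paquin} derandomize under smoothness assumptions. Parameter counting gives sample complexity $\tilde O(D^2H^2)$ \citep{bhlm}. Among algorithm-dependent results, the stability analysis of \citet{hardt} needs a globally smooth loss, and kernel analyses such as \citet{zhou} need the network to stay close to its linearization.

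The closest work is that of \citet{clerico}. They use the initialization as the only source of noise in a single-draw PAC-Bayesian bound \citep{bf,catoni}, and they follow its density along the trajectory. We take this idea from them, and the first two terms of our bound are theirs. Their theorem for gradient descent needs the gradient to be Lipschitz on a set containing the trajectory, which makes each step injective there. ReLU gradients jump, and we show that these two terms alone then give a false bound.

Several other ideas have precedents. \citet{mda} reverse SGD by storing lost bits, and \citet{dma} track the entropy of its iterates. The entropy lost by a many-to-one map is the folding entropy of \citet{ruelle}. Our perturbation bounds with frozen activation states follow \citet{nk}.

\subparagraph{Our contributions.}
Our main result, Theorem~\ref{thm:main}, bounds the test error of the exact output of SGD on a deep ReLU network by quantities measured during the run. It assumes nothing about the pre-activations. Corollary~\ref{cor:density} then accommodates the realistic condition of \citet{nbms}, that few pre-activations are near zero. This is the extension that \citet{nk} asked for. To our knowledge it is the first bound for the deterministic ReLU network under these conditions that is polynomial in depth and grows more slowly with width than the number of parameters. Two lower bounds show that the conditions do not suffice without information about training, and that our new term cannot be dropped. Finally, when noise is added to the pre-activations during training, we give a bound for the noiseless network that needs no counts and no Jacobians.

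\section{A general PAC-Bayesian framework}

\subparagraph{Notation.}
Let $S$ consist of $m\ge8$ independent examples from $\D$. Fix any measurable loss with values in $[0,1]$, such as the 0-1 error, and let $\Ls_S(w)$ and $\Ls_\D(w)$ be its means over $S$ and $\D$ at weights $w$. This loss need not be the one used in training. We write $\kl(a\|a')$ for the KL-divergence between Bernoulli distributions. Recall that $\kl(a\|a')\le c$ implies $a'\le a+\sqrt{2ac}+2c$. The initialization $Z$ is independent of $S$ and has a positive density $\pi$.

\subparagraph{Traditional PAC-Bayesian bounds.}
The usual bound \citep{mcallester} controls the average loss over a Gaussian centered at the learned weights. To reach the center, one must show that the noise is harmless on test data. This is the step at which pre-activations enter the bound of \citet{nk}. A single-draw bound for the algorithm's own output has no such step, but it requires control of the density of that output.

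\subsection{Our framework}

Training starts at $W^0=Z$ and sets $W^t=\Phi_t(W^{t-1},\omega_t)$. The maps $\Phi_t$ may depend on $S$ and on a seed, such as the order of the minibatches, and these are jointly independent of $Z$. The variables $\omega_t$ are fresh noise, and are absent for plain SGD.

\subparagraph{The cost of a step.}
A measurable function $C_t(w,\omega)\in(-\infty,\infty]$ is an \emph{admissible cost} if, for every measurable $G\ge0$,
\begin{equation}\label{eq:adm}
\int \E_\omega\big[G(\Phi_t(w,\omega))\,e^{-C_t(w,\omega)}\big]\,dw\le\int G(w)\,dw .
\end{equation}

\subparagraph{Steps that fold.}
Call a noiseless step \emph{piecewise smooth} if the parameter space splits into finitely many Borel sets, on each of which $\Phi_t$ agrees with a globally defined $C^1$ map. Write $\Phi_t'(w)$ for the derivative of that map. A measurable function $c_t(w)\in[0,\infty]$ is a \emph{reversal price} if
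\begin{equation}\label{eq:kraft}
\sum_{w:\ \Phi_t(w)=w'}e^{-c_t(w)}\le1\qquad\text{for every }w'.
\end{equation}
This is Kraft's inequality: $c_t(w)$ is the length of a hint that recovers $w$ from $w'$ and the data. For example, $w\mapsto w-\eta\,\mathrm{sign}(w)$ has derivative $1$ away from zero, but it covers $(-\eta,\eta)$ twice. A hint is needed only when $|w|<2\eta$.

\subparagraph{Theorem statement.}
The following extends the argument of \citet{clerico} to such steps.

\begin{theorem}\label{thm:frame}
Fix $T$ and $\delta\in(0,1)$, and let $C_1,\dots,C_T$ be admissible. With probability at least $1-\delta$,
\[
m\,\kl\big(\Ls_S(W^T)\,\|\,\Ls_\D(W^T)\big)\le\ln\frac{\pi(Z)}{\pi(W^T)}+\sum_{t=1}^TC_t(W^{t-1},\omega_t)+\ln\frac{2\sqrt m}{\delta}.
\]
For a piecewise smooth step with reversal price $c_t$, the cost $C_t=-\ln|\det\Phi_t'|+c_t$ is admissible.
\end{theorem}

The proof, in Appendix~\ref{app:frame}, is short. The difficulty is in finding a price. It should be computable from the one point that the run visits, while Equation~\ref{eq:kraft} sums over all preimages, with their exponentially many possible activation patterns.

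\section{Application of our framework to ReLU networks}

\subparagraph{Notation.}
Consider a network of depth $D\ge3$ and width $H$ with $K\ge2$ outputs. It computes $h^0=x$, $g^d=W_dh^{d-1}$ and $h^d=\phi(g^d)$, where $\phi$ is the ReLU, and it outputs $f=g^D$. The \emph{gate} of a hidden unit is $1$ if its pre-activation is positive and $0$ otherwise. Derivatives use the gate as $\phi'$. Let $J^{d/d'}=\partial g^d/\partial g^{d'}$ for $1\le d'\le d\le D$.

The entries of $Z_d$ are independent $\mathcal N(0,\sigma_d^2)$. We run SGD on the mean cross-entropy of minibatches of size $b$, with step sizes $\eta_t>0$ fixed in advance. The minibatches are chosen in any way that is independent of $Z$, so full-batch gradient descent is included. A minibatch has $n=b(D-1)H$ gates.

The following quantities are evaluated at $W^{t-1}$ on the examples $i=1,\dots,b$ of the $t$th minibatch.
\begin{itemize}
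\item \emph{Norms.} Let $\alpha_t=\max(1,\max_{i,\,d<D}\|h_i^d\|)$, $\psi_t=\max_{i,\,d'\le d}\|J_i^{d/d'}\|_2\ge1$ and $\lambda_t=\eta_tD\alpha_t^2\psi_t^2$.
\item \emph{Length of the step.} Let $\epsilon_{t,i}$ be one minus the softmax probability of the correct label, and let $u_t=\frac{\lambda_t}{b}\sum_i\epsilon_{t,i}$. The step is \emph{short} if $u_t\le1/200$, and \emph{long} otherwise.
\item \emph{Flipped gates.} Recompute the pre-activations with the weights $W^t$, holding all gates at their old states. Let $F_t$ be the number of old gates that disagree with these new pre-activations.
\item \emph{Ambiguous gates.} Let $\gamma_{t,i}$ be the smallest absolute hidden pre-activation of example $i$. Let $r_t$ be the largest $r\ge0$ with
\begin{equation}\label{eq:window}
r\le\frac{12\lambda_t}{b}\sum_{i:\ \gamma_{t,i}\le r}\epsilon_{t,i}.
\end{equation}
It exists because the right side is bounded and nondecreasing. For a short step, let $N_t$ be the number of the $n$ pre-activations that lie in $[-r_t,r_t]$. For a long step, let $N_t=F_t$.
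\end{itemize}

\begin{theorem}\label{thm:main}
For every $\D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, $Z$ and the minibatches, for all $T\ge1$,
\[
m\,\kl\big(\Ls_S(W^T)\,\|\,\Ls_\D(W^T)\big)\le\B_{\rm norm}+\B_{\rm vol}+\B_{\rm gate}+\B_{\rm long}+4+\ln\frac{8\sqrt m\,T^2}{\delta},
\]
where
\begin{align*}
\B_{\rm norm}&=\sum_{d=1}^D\frac{\|W_d^T\|_F^2-\|Z_d\|_F^2}{2\sigma_d^2},&
\B_{\rm vol}&=-\sum_{t\le T}\ln\big|\det(I-\eta_t\nabla^2L_t)\big|,\\
\B_{\rm gate}&=\min\Big\{\sum_{t\le T}F_t,\ \sum_{t\le T}N_t\Big\}\ln(nT^2),&
\B_{\rm long}&=\#\{\text{long steps }t\le T\}\,\ln(MT^2).
\end{align*}
Here $\nabla^2L_t$ is the Hessian of the minibatch loss at $W^{t-1}$ with the gates held fixed, and $M$ is the constant in Lemma~\ref{lem:long}, for which $\ln M=O((Db^2+bK)\ln(nK)+b^2K^2)$. A short step contributes at most $2u_t+12Hu_t^2$ to $\B_{\rm vol}$.
\end{theorem}

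All four terms are computed from the run, and the theorem allows a data-dependent stopping time. Since the loss is arbitrary, it may also be the indicator that the network is not noise-resilient at an input. Thus noise-resilience itself generalizes, at the same rate as the error.

The two counts serve different purposes. The count $F_t$ takes one extra forward pass and suits small batches. In a large batch, most flips are caused by the combined gradient of the other examples and need no hint. The count $N_t$ exploits this. Its window starts at the scale $\lambda_t/b$ of a single example's contribution, and widens only when it captures further examples, as in the step-up rule of \citet{bh}. For instance, a short step has $N_t=0$ if the $k$th smallest $\gamma_{t,i}$ exceeds $12k\lambda_t/b$ for every $k$.

\subparagraph{A realistic condition on the pre-activations.}
\citet{nbms} assume that, on each input, the number of pre-activations within $r$ of zero is at most proportional to $r$. We need this only on average over $S$, and only above a threshold.

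\begin{corollary}\label{cor:density}
Let the minibatches be sampled uniformly from $S$ with replacement. Fix $T$ and $\alpha,\psi,\kappa\ge1$, let $\eta_t\le1/(200D\alpha^2\psi^2\kappa)$, and put $\Theta=\sum_{t\le T}\eta_t$. With probability at least $1-\delta$, if for all $t\le T$
\begin{enumerate}
\item[(a)] $\alpha_t\le\alpha$ and $\psi_t\le\psi$, and
\item[(b)] for every $r\ge12\eta_tD\alpha^2\psi^2/b$, the number of hidden pre-activations of $W^{t-1}$ in $[-r,r]$, averaged over $S$, is at most $\kappa r$,
\end{enumerate}
then
\[
\kl\big(\Ls_S(W^T)\,\|\,\Ls_\D(W^T)\big)=\tilde O\left(\frac{\Theta\,\big(D\alpha^2\psi^2(\kappa+H)+\sum_d\sigma_d^{-2}\big)+DH}{m}\right),
\]
where $\tilde O$ hides logarithmic factors in $m,n,K,T$ and $1/\delta$.
\end{corollary}

At an initialization with $\sigma_d^2\asymp1/H$ and layer norms of order one, the pre-activations are conditionally Gaussian with variance of order $1/H$. This corresponds to $\kappa\asymp DH^{3/2}$. If $\kappa$ keeps this order, our sample complexity is $\tilde O(\Theta D^2H^{3/2}\alpha^2\psi^2+DH)$, and the number of epochs enters only through $\Theta$ and logarithms. For such pre-activations, the bound of \citet{nk} needs at least order $\kappa^2\|W-Z\|_F^2\asymp D^2H^3\|W-Z\|_F^2$ examples, even if the worst $5\%$ of the data could be ignored.

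\subparagraph{Why the bound looks at training.}
The conditions of Corollary~\ref{cor:density} are not enough for a bound of the traditional kind, in which $Z$ is an arbitrary fixed reference and only the final weights are inspected.

\begin{proposition}\label{prop:uniform}
For every $q\ge2$ and $H=2q+1$ there are a depth $D=O(\log H)$, reference weights $Z$ and a distribution with the following property. For every sample of size $m\le q^2/2$ from its support, some $W$ with $\|W-Z\|_F\le1$ has margin at least $2$ on the sample and test error at least $1/2$. All spectral norms of $W$ are $O(1)$. On every input in the support, all layer and Jacobian norms are $O(1)$, and for every $r>0$ at most $4DH^{3/2}r$ hidden pre-activations lie in $[-r,r]$.
\end{proposition}

In this construction all but two pre-activations per layer have size $\Omega(H^{-1/2})$. It therefore also refutes the hypothetical variant in \citet{nk} that uses the median pre-activation, which would give $\tilde O(\sqrt{H/m})$ here.

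\subparagraph{Why gates must be counted.}
For runs without long steps, Theorem~\ref{thm:main} also holds when some layers are fixed and have biases (Appendix~\ref{app:assemble}). In that generality, $\B_{\rm gate}$ cannot be reduced by more than a logarithmic factor.

\begin{proposition}\label{prop:saw}
There are distributions and ReLU networks of depth $O(\log m)$ and width at most $2$, with a trained, Gaussian-initialized first layer and fixed later layers with biases, for which the following holds with probability tending to $1$ as $m\to\infty$. One epoch of SGD with $b=1$ ends with training error $0$ and test error at least $1/5$. No step is long, $\B_{\rm norm}+\B_{\rm vol}\le o(1)$, and $\sum_tF_t\le4m$.
\end{proposition}

\subparagraph{Training with noise.}
Finally, suppose that during training we add independent $\mathcal N(0,s^2I)$ noise $\xi_{t,i}^d$ to every $g^d$, including the output, and backpropagate through the noisy pass. No noise is added to the weights or used at test time. Given all the noisy pre-activations, backpropagation is exactly reversible, and the counts disappear.

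\begin{theorem}\label{thm:noise}
Fix $T$, and let $\Delta_{t,i}^d=(W_d^{t-1}-W_d^t)h_{t,i}^{d-1}$, where $h$ comes from the noisy pass. For all step sizes and batch sizes, with probability at least $1-\delta$,
\[
m\,\kl\big(\Ls_S(W^T)\,\|\,\Ls_\D(W^T)\big)\le\B_{\rm norm}+\sum_{t,i,d}\frac{2\langle\xi_{t,i}^d,\Delta_{t,i}^d\rangle+\|\Delta_{t,i}^d\|^2}{2s^2}+\ln\frac{2\sqrt m}{\delta}.
\]
\end{theorem}

For $b=1$ and cross-entropy $\ell$ we have $\Delta^d=\eta\|h^{d-1}\|^2\nabla_{\xi^d}\ell$. The mean of $\langle\xi^d,\nabla_{\xi^d}\ell\rangle$ is the derivative of the expected training loss in the logarithm of the noise level of layer $d$. So the first-order term measures the failure of noise-resilience on training data, accumulated over the run.

\section{Summary and future work}

We have bounded the test error of the deterministic ReLU network returned by SGD, with no product of spectral norms and no lower bound on the pre-activations. The non-smoothness of the network is paid for by the number of gates needed to run training backwards.

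We have not evaluated the bound numerically. It is informative only when fewer than about $m/\ln(nT^2)$ gates are charged, and we expect this to require smaller steps than are common in practice. The conditions of Corollary~\ref{cor:density} can be checked during a run, but we do not prove that SGD maintains them. Our analysis also assumes exact arithmetic and omits momentum. The most useful next step would be to determine when SGD keeps the density of pre-activations at zero bounded.

\appendix
\section*{Appendix}

\section{Notations (continued)}

When we study one step, we fix its minibatch and drop the index $t$. Then $\alpha,\psi,\lambda,\epsilon_i,u,\gamma_i,r,F$ and $N$ are functions of the weights $W$ before the step, and we call $W$ short or long accordingly. Let $\bar\epsilon=\frac1b\sum_i\epsilon_i$. For a perturbation $U$ of the weights, let $\|U\|_+=\sum_d\|U_d\|_F$. Transposes are written with $\top$.

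A \emph{pattern} $A$ assigns a state to each of the $n$ gates. We view it as diagonal 0-1 matrices $A_i^d$, and write $A(W)$ for the actual pattern of $W$. The network \emph{frozen at $A$} uses $h_i^d=A_i^dg_i^d$ in place of the ReLU. Its output is linear in each weight matrix, and its losses $\ell_i$ and their mean $L_A$ are analytic in $W$. With $p_i$ the softmax of $f_i$,
\[
J_i^{d/d'}=W_dA_i^{d-1}\cdots W_{d'+1}A_i^{d'},\qquad
\beta_i^d=(J_i^{D/d})^\top(p_i-\mathbf e_{y_i}),\qquad
\nabla_{W_d}\ell_i=\beta_i^d(h_i^{d-1})^\top,
\]
and $J_i^{d/d}=I$. Put $\Phi_A(W)=W-\eta\nabla L_A(W)$. The SGD step is $\Phi(W)=\Phi_{A(W)}(W)$, so it is piecewise smooth.

\section{Useful lemmas}

The first three results are standard.

\begin{lemma}[\citealp{maurer}]\label{lem:maurer}
For fixed $w$ and $m\ge8$, $\E_S\exp\big(m\,\kl(\Ls_S(w)\|\Ls_\D(w))\big)\le2\sqrt m$.
\end{lemma}

\begin{lemma}[Area formula; \citealp{eg}]\label{lem:area}
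For a $C^1$ map $\Psi$ from a Euclidean space to itself and a Borel function $G\ge0$,
\[
\int G(w)\,|\det\Psi'(w)|\,dw=\int\sum_{w:\ \Psi(w)=w'}G(w)\,dw'.
\]
\end{lemma}

\begin{lemma}[\citealp{kh}, Chapter 1]\label{lem:kh}
Consider $\nu$ equations in $z\in\R^\nu$, each a polynomial of degree at most $\mu$ in $z$ and in $k$ fixed exponentials $e^{\langle a_1,z\rangle},\dots,e^{\langle a_k,z\rangle}$. The number of real solutions at which the Jacobian of the system is invertible is at most $\mu^\nu(\mu\nu+1)^k2^{k(k-1)/2}$.
\end{lemma}

\begin{lemma}\label{lem:softmax}
Let $p$ be the softmax of $f$ and let $\epsilon=1-p_y$. The gradient of the cross-entropy in $f$ has norm at most $\sqrt2\epsilon$. Its Hessian is positive semidefinite with trace at most $2\epsilon$. Moreover, $\ln\epsilon$ is $\sqrt2$-Lipschitz in $f$.
\end{lemma}

\begin{proof}
The gradient is $p-\mathbf e_y$, with squared norm $\epsilon^2+\sum_{k\ne y}p_k^2\le2\epsilon^2$. The Hessian is the covariance matrix $\mathrm{diag}(p)-pp^\top$, with trace at most $1-p_y^2\le2\epsilon$. Finally, $\nabla_f\epsilon=p_y(p-\mathbf e_y)$.
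\end{proof}

\section{Proof for Theorem~\ref{thm:frame}}\label{app:frame}

Fix $S$ and the seed. Define
\[
G_T(w)=\pi(w)\,e^{m\,\kl(\Ls_S(w)\|\Ls_\D(w))},\qquad
G_{t-1}(w)=\E_\omega\big[G_t(\Phi_t(w,\omega))\,e^{-C_t(w,\omega)}\big].
\]
Let $X=G_T(W^T)\exp(-\sum_tC_t)/\pi(Z)$. Since $Z$ has density $\pi$, the conditional mean of $X$ is $\int G_0$. By Equation~\ref{eq:adm}, this is at most $\int G_T$. Averaging over $S$ with Tonelli's theorem and Lemma~\ref{lem:maurer} gives $\E X\le2\sqrt m$. Markov's inequality proves the first claim.

For the second claim, apply Lemma~\ref{lem:area} on each piece and add the results:
\[
\int G(\Phi_t(w))\,|\det\Phi_t'(w)|\,e^{-c_t(w)}dw=\int G(w')\sum_{w:\ \Phi_t(w)=w'}e^{-c_t(w)}\,dw'\le\int G(w')\,dw'.\qquad\square
\]

\section{Perturbation bounds}

In this section we fix $W$ and freeze the network at $A(W)$. By Lemma~\ref{lem:softmax}, $\|\beta_i^d\|\le\sqrt2\psi\epsilon_i$. Hence
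\begin{equation}\label{eq:step}
\eta\|\nabla\ell_i(W)\|_+\le a\epsilon_i,\qquad\text{where }a=\sqrt2\,\eta D\alpha\psi .
\end{equation}

\begin{lemma}\label{lem:pert}
Let $\|U\|_+\le1/(8\alpha\psi)$. For the frozen network and every example $i$:
\begin{enumerate}
\item[(i)] $\|g_i^d(W+U)-g_i^d(W)\|\le2\alpha\psi\|U\|_+$ for all $d\le D$;
\item[(ii)] $|\nabla^2\ell_i(W+U)[V,V']|\le66\,\alpha^2\psi^2\epsilon_i\|V\|_+\|V'\|_+$ for all $V,V'$;
\item[(iii)] $\eta\|\nabla\ell_i(W+U)-\nabla\ell_i(W)\|_+\le66\,\lambda\epsilon_i\|U\|_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$, and mark quantities at $W+U$ with a tilde. Unrolling the layers gives
\[
\tilde g^d-g^d=\sum_{k=1}^dJ^{d/k}U_k\tilde h^{k-1},\qquad
\tilde J^{d/l}-J^{d/l}=\sum_{k=l+1}^dJ^{d/k}U_kA^{k-1}\tilde J^{k-1/l}.
\]
We claim that $\|\tilde h^d\|\le2\alpha$ and $\|\tilde J^{d/l}\|_2\le2\psi$. If this holds below layer $d$, then the first sum has norm at most $2\alpha\psi\|U\|_+\le1/4$, and the second has norm at most $2\psi^2\|U\|_+\le\psi/4$. The claim and (i) follow by induction. Lemma~\ref{lem:softmax} then gives $\tilde\epsilon\le e^{\sqrt2/4}\epsilon\le1.5\epsilon$.

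The first two derivatives of the output at $W+U$ are
\begin{align*}
f'[V]&=\sum_k\tilde J^{D/k}V_k\tilde h^{k-1},\\
f''[V,V']&=\sum_{k>l}\tilde J^{D/k}\big(V_kA^{k-1}\tilde J^{k-1/l}V_l'+V_k'A^{k-1}\tilde J^{k-1/l}V_l\big)\tilde h^{l-1}.
\end{align*}
Their norms are at most $4\alpha\psi\|V\|_+$ and $8\alpha\psi^2\|V\|_+\|V'\|_+$. By the chain rule and Lemma~\ref{lem:softmax}, (ii) holds with the constant $2\tilde\epsilon\cdot16\alpha^2\psi^2+\sqrt2\tilde\epsilon\cdot8\alpha\psi^2\le66\alpha^2\psi^2\epsilon$. Integrating (ii) along the segment from $W$ to $W+U$ bounds each of the $D$ blocks of the gradient difference by $66\alpha^2\psi^2\epsilon\|U\|_+$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:vol}
If $W$ is short, then $-\ln|\det\Phi'(W)|\le2u+12Hu^2$.
\end{lemma}

\begin{proof}
Let $X=\eta\nabla^2L_A(W)$. Since $\|V\|_+\le\sqrt D\|V\|_F$, Lemma~\ref{lem:pert}(ii) gives $\|X\|_2\le66u\le1/2$. As $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, we have $-\ln\det(I-X)\le\tr X+\|X\|_F^2$.

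Write $X=X_1+X_2$, where $X_1$ collects the terms that are quadratic in $f'$ and $X_2$ collects those with $f''$. The matrix $X_1$ is positive semidefinite, so $\|X_1\|_F\le\tr X_1\le\eta D\alpha^2\psi^2\cdot2\bar\epsilon=2u$. The diagonal blocks of $X_2$ vanish, so $\tr X_2=0$. For one example and $k>l$, the $(k,l)$ block of the $f''$ term has Frobenius norm
\[
\|\beta_i^k\|\,\|A_i^{k-1}J_i^{k-1/l}\|_F\,\|h_i^{l-1}\|\le\sqrt{2H}\,\alpha\psi^2\epsilon_i .
\]
There are fewer than $D^2$ nonzero blocks, so $\|X_2\|_F\le\sqrt{2H}\,u$. Finally, $(2+\sqrt{2H})^2\le12H$.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}

We construct a reversal price in three stages. We encode patterns, show that the short preimages of a point are close together, and count the long preimages.

\subsection{Encoding a pattern}

For weights $V$ and a pattern $A$, run the network with weights $V$ frozen at $A$. Let $\mis_V(A)$ be the set of gates whose state in $A$ differs from the indicator that the resulting pre-activation is positive. By definition, $F(W)=|\mis_{\Phi(W)}(A(W))|$.

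\begin{lemma}\label{lem:code}
For every $V$ and $\theta>0$, $\sum_A\theta^{|\mis_V(A)|}\le(1+\theta)^n$.
\end{lemma}

\begin{proof}
The frozen pre-activations of layer $d$ depend only on the gates below layer $d$. So $V$ and $\mis_V(A)$ determine the gates of layer $1$, then those of layer $2$, and so on. Hence $A\mapsto\mis_V(A)$ is injective, and the sum is at most the sum of $\theta^{|E|}$ over all sets $E$ of gates.
\end{proof}

\subsection{Short steps}

For short $W$, put $\rho(W)=r/(2\alpha\psi)$. We have $a\bar\epsilon=\sqrt2u/(\alpha\psi)$ and $r\le12u$. Since $u\le1/200$,
\begin{equation}\label{eq:ball}
4a\bar\epsilon\le\frac1{8\alpha\psi}\qquad\text{and}\qquad\rho(W)\le\frac1{8\alpha\psi}.
\end{equation}

\begin{lemma}\label{lem:short}
Let $W\ne\hat W$ be short, with $\Phi(W)=\Phi(\hat W)$. Then $A(W)\ne A(\hat W)$, and
\[
\|W-\hat W\|_+\le\max\{\rho(W),\rho(\hat W)\}.
\]
\end{lemma}

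\begin{proof}
Mark the quantities of $\hat W$ with a hat. Let $\zeta=\|W-\hat W\|_+$, and let $I$ be the set of examples on which the two patterns differ. Since the images agree,
\[
W-\hat W=\frac\eta b\sum_i\big(\nabla\ell_i(W)-\nabla\hat\ell_i(\hat W)\big).
\]
By Equation~\ref{eq:step}, $\zeta\le\frac1b\sum_i(a\epsilon_i+\hat a\hat\epsilon_i)$. Suppose first that $\sum_ia\epsilon_i\ge\sum_i\hat a\hat\epsilon_i$. Then $\zeta\le2a\bar\epsilon$, so Lemma~\ref{lem:pert} applies at $W$ by Equation~\ref{eq:ball}. For $i\notin I$ the frozen losses $\ell_i$ and $\hat\ell_i$ are the same function. By Lemma~\ref{lem:pert}(iii), these examples contribute at most $66u\zeta\le\zeta/2$ in total. Using Equation~\ref{eq:step} for the other examples gives
\begin{equation}\label{eq:jump}
\zeta\le\frac2b\sum_{i\in I}(a\epsilon_i+\hat a\hat\epsilon_i).
\end{equation}
This inequality is symmetric in the two points, so it holds without the supposition. Since $\zeta>0$, the set $I$ is nonempty.

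Now name the two points so that $\sum_{i\in I}a\epsilon_i\ge\sum_{i\in I}\hat a\hat\epsilon_i$. Equation~\ref{eq:jump} gives $\zeta\le\frac{4a}b\sum_{i\in I}\epsilon_i\le4a\bar\epsilon$, so Lemma~\ref{lem:pert} again applies at $W$. For $i\in I$, take a differing gate in the lowest layer that has one. The gates below it agree, so its actual pre-activation at $\hat W$ equals the one computed with the gates frozen at $A(W)$. One of its two pre-activations, at $W$ and at $\hat W$, is positive and the other is not. Lemma~\ref{lem:pert}(i) therefore gives $\gamma_i\le2\alpha\psi\zeta$. Consequently,
\[
2\alpha\psi\zeta\le\frac{8\sqrt2\,\lambda}b\sum_{i\in I}\epsilon_i\le\frac{12\lambda}b\sum_{i:\ \gamma_i\le2\alpha\psi\zeta}\epsilon_i .
\]
So $2\alpha\psi\zeta$ satisfies Equation~\ref{eq:window}, which means that $\zeta\le\rho(W)$.
\end{proof}

This proof never follows the effect of a flipped gate on the layers above it. That is why no product of norms appears.

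\begin{lemma}\label{lem:kraft}
For every $W'$ and $\theta\in(0,1]$, the sums of $\theta^{F(W)}$ and of $\theta^{N(W)}$ over the short preimages $W$ of $W'$ are both at most $(1+\theta)^n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:short}, the short preimages have distinct patterns, so there are finitely many. The claim for $F$ is Lemma~\ref{lem:code} with $V=W'$.

For $N$, let $V$ be a short preimage with the smallest $\rho$. By Lemma~\ref{lem:short}, every short preimage satisfies $\|W-V\|_+\le\rho(W)$. By Equation~\ref{eq:ball} and Lemma~\ref{lem:pert}(i), moving from $W$ to $V$ with the gates frozen at $A(W)$ changes each pre-activation by at most $r(W)$. So every gate in $\mis_V(A(W))$ has its pre-activation at $W$ in $[-r(W),r(W)]$. Thus $|\mis_V(A(W))|\le N(W)$, and Lemma~\ref{lem:code} applies again.
\end{proof}

\subsection{Long steps}

A long step may have several preimages with the same pattern. Because the update has low rank, they are described by a number of scalars that does not depend on the width.

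\begin{lemma}\label{lem:long}
Let $\nu=(D-1)b(b+1)+bK$ and $M=(10n)^\nu(10n\nu+1)^{bK}2^{b^2K^2/2}$. For each pattern $A$ there is a closed null set outside which $\Phi_A'$ is invertible and $\Phi_A$ is at most $M$-to-one.
\end{lemma}

\begin{proof}
Suppose that $\Phi_A(W)=W'$. Then
\begin{equation}\label{eq:undo}
W_d=W_d'+\frac\eta b\sum_j\beta_j^d(h_j^{d-1})^\top .
\end{equation}
Let $P_{ij}^d=\langle h_i^d,h_j^d\rangle$ and $Q_{ij}^d=\langle\beta_i^d,\beta_j^d\rangle$. Substituting Equation~\ref{eq:undo} into the frozen forward and backward passes gives, for $1\le d<D$,
\begin{equation}\label{eq:linear}
h_i^d=A_i^d\Big(W_d'h_i^{d-1}+\frac\eta b\sum_jP_{ij}^{d-1}\beta_j^d\Big),\qquad
\beta_i^d=A_i^d\Big(W_{d+1}'^\top\beta_i^{d+1}+\frac\eta b\sum_jQ_{ij}^{d+1}h_j^d\Big).
\end{equation}
Let $z\in\R^\nu$ list the symmetric matrices $P^1,\dots,P^{D-1},Q^2,\dots,Q^D$ and the outputs $f_i$. The inputs determine $h^0$ and $P^0$, and $z$ determines $\beta_i^D=\mathrm{softmax}(f_i)-\mathbf e_{y_i}$. Given $W'$ and $z$, Equation~\ref{eq:linear} is a linear system in $2n$ unknowns, and its matrix is affine in $z$. Let $\Lambda(W',z)$ be its determinant.

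\emph{The null set.} Call $W$ \emph{regular} if $\det\Phi_A'(W)\ne0$ and $\Lambda(\Phi_A(W),z(W))\ne0$. Both functions are analytic in $W$, so it suffices to show that $W=0$ is regular. The output is homogeneous of degree $D\ge3$, so $\Phi_A(0)=0$ and $\Phi_A'(0)=I$. At $W=0$ we also have $P^d=0$ for $d\ge1$ and $Q^d=0$ for $d<D$. The homogeneous version of Equation~\ref{eq:linear} then forces $h^d=0$ for $d\ge2$ and $\beta^d=0$ for $d\le D-2$. Since $D\ge3$, this includes $h^{D-1}$ and $\beta^1$, which in turn forces $\beta^{D-1}=0$ and $h^1=0$. So $\Lambda\ne0$.

\emph{A reduced system.} Fix $W'$. Where $\Lambda\ne0$, solve Equation~\ref{eq:linear} for $h(z)$ and $\beta(z)$, and define $W(z)$ by Equation~\ref{eq:undo}. Let $\hat z(z)$ list the Gram matrices of $h(z)$ and $\beta(z)$ and the vectors $W_D(z)h_i^{D-1}(z)$. A regular preimage $W_0$ gives a solution $z_0$ of $z=\hat z(z)$ with $W(z_0)=W_0$. So distinct regular preimages give distinct solutions.

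These solutions are non-degenerate. Indeed, suppose that $z-\hat z(z)=O(\tau^2)$ along $z=z_0+\tau v$. By Equations~\ref{eq:undo} and~\ref{eq:linear}, the vectors $h(z)$ and $\beta(z)$ then agree with the frozen forward and backward passes of $W(z)$ up to $O(\tau^2)$. Hence $\Phi_A(W(z))=W'+O(\tau^2)$. Since $\Phi_A'(W_0)$ is invertible, $W(z)=W_0+O(\tau^2)$. The passes of $W(z)$ are therefore within $O(\tau^2)$ of those of $W_0$. So $z=z_0+O(\tau^2)$, and $v=0$.

\emph{Counting.} Let $\chi=\Lambda\prod_i\sum_ke^{f_{ik}}$. By Cramer's rule, $\chi$, $\chi h(z)$ and $\chi\beta(z)$ are polynomials of degree at most $2n+b\le3n$ in $z$ and the $bK$ exponentials $e^{f_{ik}}$. The map $\hat z$ is at most cubic in $(h,\beta)$, so $\chi^3(z-\hat z(z))$ is a polynomial system of degree at most $10n$. Multiplying by $\chi^3\ne0$ preserves non-degeneracy. Lemma~\ref{lem:kh} gives at most $M$ such solutions.
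\end{proof}

\subsection{Combining the bounds}\label{app:assemble}

Call $W$ regular for step $t$ if it is regular for its own pattern. The other points form a null set. By Lemma~\ref{lem:area}, the preimage of a null set under $\Phi_t$ is null. So, given $S$ and the minibatches, every iterate has a density and is almost surely regular.

Let $R_t$ stand for $F_t$ throughout, or for $N_t$ throughout. Put $c_t=\infty$ at irregular points, and elsewhere put
\[
c_t(W)=R_t(W)\ln(nt^2)+\mathbf 1[W\text{ is long}]\,\ln(Mt^2)+2/t^2 .
\]
Fix $W'$ and let $\theta=1/(nt^2)$. By Lemma~\ref{lem:kraft}, the sum of $\theta^{R_t}$ over the short preimages of $W'$ is at most $(1+\theta)^n$. On long preimages $R_t=F_t$, so Lemmas~\ref{lem:code} and~\ref{lem:long} bound the sum over the regular ones by $M(1+\theta)^n$. Hence
\[
\sum_{W:\ \Phi_t(W)=W'}e^{-c_t(W)}\le e^{-2/t^2}(1+\theta)^n(1+t^{-2})\le1,
\]
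and $c_t$ is a reversal price.

Apply Theorem~\ref{thm:frame} for each $T$ and both choices of $R_t$, with failure probability $\delta/(2T(T+1))$. We have $\ln(\pi(Z)/\pi(W^T))=\B_{\rm norm}$ and $\sum_t2/t^2\le4$. A union bound gives the inequality of Theorem~\ref{thm:main}, and Lemma~\ref{lem:vol} gives its last sentence.\hfill$\square$

\subparagraph{Fixed layers.}
Suppose that some layers are fixed independently of the data and have biases, and that the widths are at most $H$. Lemmas~\ref{lem:pert} to~\ref{lem:kraft} hold with the same proofs, with perturbations and gradients restricted to the trained layers, because the biases cancel in the two identities of Lemma~\ref{lem:pert}. Setting $c_t=\infty$ at long points gives the theorem for runs without long steps.

\section{Proof for Corollary~\ref{cor:density}}

Under (a), every step is short and $\sum_tu_t\le D\alpha^2\psi^2\Theta$. So $\B_{\rm long}=0$ and $\B_{\rm vol}\le(2+H)D\alpha^2\psi^2\Theta$.

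\subparagraph{Growth of the norms.}
The frozen output is linear in $W_d$, so for each example
\[
-\langle W_d,\nabla_{W_d}\ell\rangle=-\langle p-\mathbf e_y,f\rangle=\sum_kp_k\ln\frac{p_y}{p_k}\le\ln K .
\]
Also $\eta_t^2\|\nabla_{W_d}L_t\|_F^2\le2\eta_t^2\alpha^2\psi^2\le\eta_t/100$. A step therefore increases $\|W_d\|_F^2$ by at most $3\eta_t\ln K$, and $\B_{\rm norm}\le\frac32\Theta\ln K\sum_d\sigma_d^{-2}$.

\subparagraph{Ambiguous gates in one step.}
Fix $t$, and let $\tau=12\eta_tD\alpha^2\psi^2/b$, so that $b\kappa\tau\le0.06$. Let $n_i(r)$ be the number of hidden pre-activations of example $i$ in $[-r,r]$. Define
\[
k^*=\max\{k\ge0:\ \#\{i:\gamma_i\le k\tau\}\ge k\},\qquad Y_t=\sum_in_i(k^*\tau).
\]
By maximality, exactly $k^*$ examples have $\gamma_i\le k^*\tau$, so $Y_t\le k^*DH$. Under (a), Equation~\ref{eq:window} gives $r_t\le k\tau$ for $k=\#\{i:\gamma_i\le r_t\}$. This $k$ is at most $k^*$, and hence $N_t\le Y_t$.

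Condition on the past, which determines whether (b) holds at step $t$, and suppose that it does. Let
\[
k_1=\max\{k\ge1:\ \#\{i\ne1:\gamma_i\le k\tau\}\ge k-1\}.
\]
Then $k_1\ge k^*$, and $k_1$ is independent of the first example. By (b), $\Pr[\gamma_i\le k\tau]\le\kappa k\tau$ for $k\ge1$. Using $k^{k-1}/(k-1)!\le e^{k-1}$,
\[
\Pr[k_1=k]\le\binom{b-1}{k-1}(\kappa k\tau)^{k-1}\le(e\,b\kappa\tau)^{k-1}\le6^{1-k}.
\]
Thus $\E k_1\le3/2$, and $\Pr[k^*>k]\le e^{-k}$ for integers $k\ge1$. By symmetry and (b),
\[
\E Y_t\le b\,\E\,n_1(k_1\tau)\le b\kappa\tau\,\E k_1\le18\,\eta_tD\alpha^2\psi^2\kappa .
\]

\subparagraph{Summing over the steps.}
Let $k_0=\lceil\ln(3T/\delta)\rceil$. Except with probability $\delta/3$, we have $k^*\le k_0$ at every step where (b) holds. Let $X_t=\min\{1,Y_t/(k_0DH)\}$ if (b) holds at step $t$, and $X_t=0$ otherwise. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_t(X_t-2\E[X_t\mid\text{past}])$ is a supermartingale. By Markov's inequality, except with a further probability $\delta/3$, conditions (a) and (b) imply
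\[
\sum_{t\le T}N_t\le36D\alpha^2\psi^2\kappa\,\Theta+k_0^2DH .
\]
Substituting these bounds into Theorem~\ref{thm:main}, applied with $\delta/3$, completes the proof.\hfill$\square$

\section{Proofs for the lower bounds}

\subsection{Proof for Proposition~\ref{prop:uniform}}

The input is $(\mathbf e_i,\mathbf e_j,1)\in\R^{2q+1}$ with $(i,j)$ uniform on $\{1,\dots,q\}^2$, and the label is always the first of two classes. Let $Y_{ij}=1$ if $(i,j)$ is in the sample, and $Y_{ij}=-1$ otherwise. Put $s=q^{-1/2}$ and $\theta_k=2^{k-2}q^{-3/2}$. Choose $D$ so that $\theta_{D-1}\in[1,2)$.

Every hidden layer has a carrier unit, which copies the constant $c=1$ from below. For each $l\le q$, the first layer has two more units, with pre-activations
\[
s(2\cdot\mathbf 1[j=l]-1)+\frac{Y_{il}}{2q}\qquad\text{and}\qquad s(2\cdot\mathbf 1[j=l]-1).
\]
Both are linear in the input and have magnitude at least $s/2$. Only the pair with $l=j$ is active. Let $v_1$ be $s$ times the sum, over the pairs, of the first output minus the second. Then $v_1=\theta_1Y_{ij}$.

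For $1\le k\le D-2$, layer $k+1$ has two units with pre-activations $2v_k\pm\theta_kc$. Its remaining units, apart from the carrier, have pre-activation $-sc$. Define the following linear function of its outputs:
\[
v_{k+1}=2\big(\phi(2v_k+\theta_kc)-\phi(2v_k-\theta_kc)-\theta_kc\big).
\]
If $v_k=\theta_kY_{ij}$, then these two units are both active or both inactive, their pre-activations have magnitude at least $\theta_k$, and $v_{k+1}=\theta_{k+1}Y_{ij}c$. The output is $(v_{D-1},-v_{D-1})$. It has margin at least $2$ on the sample and is wrong everywhere else.

Let $Z$ be the same weights with $Y=0$, so that $\|W-Z\|_F=1/2$. The layer norms and spectral norms are $O(1)$ by inspection. A unit perturbation of the pre-activations of layer $d'$ changes $v_{d'}$ and $c$ by $O(1)$ to first order. With the gates frozen, every later $v_k$ equals $\pm\theta_kc$. So all Jacobians have norm $O(1)$.

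For $r<s/2$, only the two special units of the layers with $\theta_k\le r$ can lie in $[-r,r]$. There are at most $2r/\theta_1=4q^{3/2}r$ of them. For $r\ge s/2$, the count is at most $DH\le2DH\sqrt q\,r$.\hfill$\square$

\subsection{Proof for Proposition~\ref{prop:saw}}

We use a sawtooth network in the style of \citet{telgarsky}, with slopes $\pm1$. The input is a uniformly random basis vector of $\R^{m^2}$, and the label is always the first of two classes. Let $B\in[m,2m)$ be a power of two, let $k=11\log_2B$, and let $\eta=B2^{-k}=B^{-10}$. The trained weights are $w$, initialized from $\mathcal N(0,I)$. The network computes
\[
z_0=\langle w,x\rangle,\quad v_0=\phi(z_0),\qquad z_j=v_{j-1}-B2^{-j},\quad v_j=\phi(z_j)+\phi(-z_j)\quad(1\le j\le k),
\]
and outputs $(v_k-\eta/2,\,0)$. For $z_0\in[0,B]$, induction on $k$ shows that $v_k$ is the distance from $z_0$ to the nearest odd multiple of $\eta$. For other $z_0$ we have $v_k\ge\eta$, so the input is classified correctly, and a step keeps it so.

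Suppose that a step visits an input with $z_0\in(0,B)$. Almost surely, the distance $\zeta$ from $z_0$ to the nearest even multiple of $\eta$ lies in $(0,\eta)$. The margin is $\eta/2-\zeta$, and the step moves $z_0$ by $\eta\epsilon$ in the direction of that multiple. If $\zeta\ge\eta/2$ then $\eta\epsilon\in[\eta/2,\eta)$, and otherwise $\eta\epsilon\in(0,\eta/2)$. In both cases $|\zeta-\eta\epsilon|<\eta/2$, so the input is now classified correctly. Other inputs are unaffected. Hence the training error after one epoch is $0$.

At initialization the inputs are misclassified independently, each with probability tending to $1/4$. Training changes at most $m$ of the $m^2$ coordinates. So the test error is at least $1/5$ with probability tending to $1$.

With probability tending to $1$, all coordinates of $w$ stay in $[-m,m]$. Then $\alpha_t\le2m$ and $\psi_t\le2$, so $u_t=O(m^{-7})$ and $\B_{\rm vol}\le o(1)$. Also $\B_{\rm norm}\le m(m\eta+\eta^2)=o(1)$.

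Finally, a step with $z_0\le0$ does nothing. Any other step moves each frozen $z_j$ by less than $\eta$, so a flip requires $v_j<\eta$. If $v_j<\eta$, then $v_l=B2^{-l}-v_j>\eta$ for all $j<l<k$. So flips occur in at most two layers, and $F_t\le4$.\hfill$\square$

\section{Proof for Theorem~\ref{thm:noise}}

We compare the probability of a step with that of its reversal, as in \citet{crooks}. Fix a step, and let $g$ list all the noisy pre-activations of its minibatch. Given the weights $W$, it has density
\[
\mu(g\mid W)\propto\exp\Big(-\sum_{i,d}\frac{\|g_i^d-W_dh_i^{d-1}\|^2}{2s^2}\Big),
\]
where $h_i^0=x_i$, $h_i^d=\phi(g_i^d)$, and the normalizing constant does not depend on $W$.

Write the step as $W'=\Psi_g(W)$. For fixed $g$, the vectors $h_i^d$ and $\beta_i^D$ and all gates are constants. The vector $\beta_i^d$ then depends only on $W_{d+1},\dots,W_D$. So $\Psi_g$ translates each $W_d$ by a function of the layers above it, and is therefore a volume-preserving bijection.

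Let $C=\ln\mu(g\mid W)-\ln\mu(g\mid\Psi_g(W))$. For $G\ge0$, Tonelli's theorem gives
\[
\iint G(\Psi_g(W))\,e^{-C}\mu(g\mid W)\,dg\,dW=\iint G(W')\,\mu(g\mid W')\,dW'\,dg=\int G(W')\,dW'.
\]
So $C$ is admissible. Since $g_i^d-W_d'h_i^{d-1}=\xi_i^d+\Delta_i^d$, we have $C=\sum_{i,d}(2\langle\xi_i^d,\Delta_i^d\rangle+\|\Delta_i^d\|^2)/(2s^2)$. Theorem~\ref{thm:frame} completes the proof.\hfill$\square$

\end{document}
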